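# How Many Old Classes Does Local Category Discovery Need on Sparse Block Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Category Discovery (GCD) uses labeled old classes to find unlabeled new ones. Deng et al. (2025) asked when old classes help on graphs. We determine how far this help can go for local methods, which include fixed-depth GNN classifiers under any training loss. We study sparse block models with $C$ balanced classes, mean degree $d$, nontrivial spectral radius at most $\lambda$, and a fraction $\zeta>0$ of uniformly random edges, where $d(1-\zeta)>1$. Node features do not distinguish new classes from one another. If $d\lambda<1$, every instance needs at least $C^{\alpha-o(1)}$ old classes for constant new-class accuracy, with an explicit $\alpha\in(0,1)$. A construction attains this exponent whenever $\lambda/(1-\zeta)=2\sqrt\Delta/(\Delta+1)$ for an integer $\Delta\ge2$. If $d\lambda>1$, some instances need only one old class. Since $\alpha$ stays bounded away from zero as $d\lambda\uparrow1$, the transition is discontinuous.

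## 1. Introduction

In Graph GCD (GGCD), only nodes of old classes carry labels, and the other nodes must be sorted into both old and new classes. Deng et al. (2025) bound the loss of a parametric classifier using the Wasserstein distance $W$ between old-class and new-class embeddings. They conclude that new classes should lie near old ones without overlapping them, and they design a contrastive loss, SWIRL, to produce such embeddings.

Their bound takes the embedding as given. It leaves open how much a better encoder, or a better replacement for SWIRL, could extract from the old classes. The gain could be large. An old class can reveal its neighboring new classes, these can serve as pseudo-labels for further classes, and so on. This leads to our question.

***Question 1: On the most favorable graph, how few old classes let a GNN discover a constant fraction of the new-class nodes?***

We answer it for sparse block models in which features alone cannot separate the new classes (Assumptions 3.1 and 3.2). The answer depends on the mean degree $d$, the noise level $\zeta$, and the rate $\lambda$ at which neighborhood averaging smooths away class differences. The closest earlier results (Kanade et al., 2016; Lee, 2026) treat the symmetric model with side information from every class. Here most classes are never labeled, and the connections between classes need not be symmetric under relabeling. **Our main contributions are:**

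1. For $d\lambda<1$, we prove that every instance needs $C^{\alpha-o(1)}$ old classes, whatever the encoder, its fixed depth, or its training loss (Theorem 3.4).
2. We show that $\alpha$ is exact when $\lambda/(1-\zeta)$ is the spectral radius of the random walk on a regular tree (Theorem 4.1).
3. For $d\lambda>1$, we construct instances in which one old class suffices (Theorem 4.2).

## 2. Graph GCD Preliminaries

### 2.1. Problem Formulation

There are $C$ classes, split into a set $\mathcal L$ of $C_o$ old classes and a set $\mathcal U$ of new ones. Let $P$ be a symmetric stochastic $C\times C$ matrix. Each of $n$ nodes receives an independent uniform class $X_i$. Nodes $i,j$ are linked independently with probability $dC\,P(X_i,X_j)/n$.

Each old-class node is labeled independently with a fixed probability $\omega\in(0,1]$. Each node also has a feature from a finite set, drawn independently given its class. An *instance* consists of $P$, $\mathcal L$ and the feature laws.

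### 2.2. The Accuracy of Local GCD Methods

A *depth-$q$ rule* predicts a node's class from the isomorphism type of its $q$-hop neighborhood, including features and visible labels. Let $\mathrm{Acc}_{n,q}$ be the largest fraction of new-class nodes that a depth-$q$ rule classifies correctly. The rule may be chosen after seeing the graph and all true classes. Define

$$\mathrm{Acc}=\sup_q\ \lim_{n\to\infty}\mathrm{Acc}_{n,q}.$$

The limit exists in probability (Appendix B.1). Since the rule is chosen with hindsight, Acc bounds the limiting new-class clustering accuracy, called New RACC by Deng et al., of any fixed-depth GNN followed by a classifier. This covers SimGCD and SWIRL with any hyperparameters.

## 3. Understand the Limit of Old-class Knowledge

### 3.1. The Assumptions of Our Theory

Let $J$ be the matrix with all entries $1/C$. Fix $d,\lambda,\zeta>0$ with $\lambda<1-\zeta$ and $d(1-\zeta)>1$, and let $C$ grow.

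**Assumption 3.1.** $\|P-J\|_{2\to2}\le\lambda$, and $P\ge\zeta J$ entrywise.

The first condition bounds how much class signal survives one round of averaging. The second says that a fraction $\zeta$ of the edges ignore the classes.

**Assumption 3.2.** All new classes have the same feature law.

This isolates the contribution of old classes, since informative features could make them unnecessary. Features may still identify every old class and separate old nodes from new ones perfectly. An instance satisfying both assumptions is *admissible*.

### 3.2. Quantify the Required Knowledge

**Definition 3.3.** Define the real number $\Delta>1$ and the function $\rho$ by

$$\lambda=(1-\zeta)\frac{2\sqrt\Delta}{\Delta+1},\qquad \rho(s)=(1-\zeta)\frac{\Delta^{1/s}+\Delta^{1-1/s}}{\Delta+1}.$$

For $d\lambda\le1$, define $s_*>3$ and the *discovery exponent* $\alpha$ by

$$d^{\,1-1/s_*}\rho(s_*)=1,\qquad \alpha=\frac{s_*-3}{s_*-2}.\tag{1}$$

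The function $d^{1-1/s}\rho(s)$ increases strictly on $[2,\infty)$ toward $d(1-\zeta)>1$. Log-convexity in $1/s$ gives $\rho(3)\le(1-\zeta)^{1/3}\lambda^{2/3}$, so the function is below $1$ at $s=3$. Hence $s_*$ exists and is unique, and $0<\alpha<1$, even at $d\lambda=1$.

### 3.3. The Lower Bound Theorem

**Theorem 3.4** (Polynomially many old classes are necessary). *Let $d\lambda<1$ and $0\le\beta<\alpha$. Uniformly over admissible instances with $C_o\le C^\beta$,*

$$\mathrm{Acc}=O\big(C^{-2(1-\beta)/3}\big).$$

*Moreover, let $\mu_x$ be the limiting law of the observed $q$-hop neighborhood of a class-$x$ node, and let $Q=C^{-1}\sum_x\mu_x$. Then $C^{-1}\sum_x\|\mu_x-Q\|_1\to0$ as $C\to\infty$, uniformly in $q$ and in the instance.*

**Implications of Theorem 3.4**

*Remark* 3.5. In this regime, any local encoder gives almost all new classes nearly the same embedding law. For a bounded discrepancy function, the within-class and between-class terms of the new-class loss of Deng et al. (their Eq. (3)) then agree up to $o(1)$. No control of $W$ can restore their New Capability, even if old classes are classified and rejected perfectly.

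*Remark* 3.6. The proof tracks two kinds of information. Information spread over many classes contracts when $d^{1-1/s}\rho(s)<1$. Information concentrated on a few classes contracts when $d\lambda<1$. Below $C^\alpha$ old classes, the first kind cannot regenerate enough of the second.

## 4. Two Constructions Meet the Limit

### 4.1. The Exponent Is Attained

**Theorem 4.1.** *Let $d\lambda<1$, let $\Delta$ be an integer, and let $\alpha<\beta<1$. There is $c>0$ such that, for all large $C$, some admissible instance has $C_o\le C^\beta$ and $\mathrm{Acc}\ge c$.*

The classes are arranged over a near-Ramanujan graph. Each of its vertices carries a *cusp*, a sequence of shrinking groups of classes that ends in one old class. Pseudo-labels move down the cusps in a bounded number of rounds. An error-correcting code then turns coarse pseudo-labels into exact classes.

### 4.2. One Old Class Can Suffice

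**Theorem 4.2.** *Let $d\lambda>1$. There is $c>0$ such that, for all large $C$, some admissible instance has $C_o=1$ and $\mathrm{Acc}\ge c$.*

Here the classes form a path, and each discovered class reveals the next. The Kesten–Stigum ratio $d\lambda^2$ may be arbitrarily small.

### 4.3. Main Takeaway

Take $\Delta=15$ and $\zeta$ near $0$, so that $\lambda\approx0.484$. Solving Eq. (1) numerically gives the best-case number of old classes.

| Mean degree $d$ | $1.5$ | $2$ | just below $1/\lambda\approx2.07$ | above $1/\lambda$ |
|---|---|---|---|---|
| Old classes needed | about $C^{0.77}$ | about $C^{0.49}$ | about $C^{0.44}$ | $1$ |

An arbitrarily small change in degree can thus reduce the requirement from a power of $C$ to a single class.

## 5. Conclusions

For local methods on admissible block models, polynomially many old classes are necessary when $d\lambda<1$, and one can suffice when $d\lambda>1$. The exponent is exact for integer $\Delta$. For other $\Delta$, Theorem 4.1 applied with $\lceil\Delta\rceil$ gives an exponent below $1$ but leaves a gap. The case $d\lambda=1$ is also open. Our constructions show that suitable rules exist, not that training finds them, and our lower bound does not cover global algorithms.

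# Appendix

## A. Related Work

**Theory of Category Discovery.** Sun et al. (2023) analyze a spectral contrastive loss, and Deng et al. (2025) analyze a classifier on a given embedding. Neither gives a limit that holds for every encoder.

**Block Models with Side Information.** Janson & Mossel (2004) show that $d\lambda^2=1$ is the threshold for reconstruction from very noisy labels over a fixed alphabet. For the symmetric model $P=\lambda I+(1-\lambda)J$ with many classes, the relevant threshold is $d\lambda=1$ (Mossel, 2001; Kanade et al., 2016; see also Chin et al., 2025). Lee (2026) shows that above it, even a polynomially small probability of retaining each label can suffice.

**Current Limitations.** These results draw side information from every class. In the symmetric model, new classes are exchangeable, so no local rule can tell them apart and Question 1 requires general $P$. The percolation argument for impossibility below $d\lambda=1$ does not extend to general $P$, as Theorem 4.1 shows.

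**Borrowed Ideas.** Requiring several subtrees to agree is due to Mossel (2001) and Kanade et al. (2016). A decoding wave started by a small seed is the idea behind spatial coupling (Kudekar et al., 2011). Our cusps imitate those of Ramanujan diagrams (Morgenstern, 1994). For integer $\Delta$, the quantity $\rho(s)/(1-\zeta)$ is the $\ell^s$ norm of the walk on the $(\Delta+1)$-regular tree (see Kamber, 2016). Step 1 of Lemma B.1 adapts the convexity argument of Gouëzel et al. (2015).

## B. Some Proof Auxiliaries

Let $\pi$ be the uniform law on classes. Norms of functions on classes are taken in $L^p(\pi)$, and $\pi f$ is the mean of $f$. Other symbols introduced in a proof are local to it.

### B.1. Reduction to Trees

Consider a Galton–Watson tree with Poisson$(d)$ offspring and a uniform root class. Each child's class is drawn from its parent's row of $P$, and features and labels are added as in Sec. 2.1.

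For fixed $q$, the frequency in the graph of each pair (class, observed neighborhood) converges in probability to its probability on this tree (van der Hofstad, 2024, Ch. 3). There are countably many pairs, so the convergence holds in total variation. Hence Acc is the supremum of the accuracies of finite-depth rules on the tree, given that the root is new. Independent randomness at the nodes, such as an ordering of the children, does not change this supremum.

A *test* is an event determined by the observations within a finite depth below a node. Suppose a class-$x$ node passes a test with probability $e(x)$. Given root class $x$, count the children whose subtree contains a passing node at depth $t$ from the root. This count is Poisson with mean at most $d^tP^te(x)$, so

$$\Pr[\text{at least }D\text{ such children}\mid x]\le\big(d^tP^te(x)\big)^D.\tag{2}$$

### B.2. Cited Results

**von Bahr–Esseen (1965).** Independent centered variables satisfy $\mathbb E|\sum V_i|^p\le2\sum\mathbb E|V_i|^p$ for $1\le p\le2$.

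**Friedman (2008).** Fix an integer $\Delta\ge2$ and $\eta>0$. For all large even $K$, some simple $(\Delta+1)$-regular graph on $K$ vertices has all adjacency eigenvalues other than the top one at most $2\sqrt\Delta+\eta$ in modulus.

### B.3. Smoothing in $L^p$

**Lemma B.1.** *Let $s>2$, $p=s/(s-1)$ and $\rho>\rho(s)$. There is $A$, depending only on $s,\rho,\lambda,\zeta$, such that Assumption 3.1 implies*

$$\|P^t-J\|_{p\to p}=\|P^t-J\|_{s\to s}\le A\rho^t\qquad(t\ge0).$$

*Proof.* The norms are equal by duality. Replacing $P$ by $(P-\zeta J)/(1-\zeta)$, we may assume $\zeta=0$ and $\rho<1$. Fix $\rho_1\in(\rho(s),\rho)$.

**Step 1.** Let $\tau=2/p-1$. The function $\cosh z\mapsto\cosh(\tau z)$ has slope $\tau\sinh(\tau z)/\sinh z\in[0,1]$, which decreases for $z>0$, so it is concave. Its value at $\cosh z=1/\lambda$ is $\rho(s)$. The tangent there gives $\cosh(\tau z)\le a+b\cosh z$, with $a,b\ge0$ and $a\lambda+b=\rho(s)$.

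For $f>0$, put $w=f^{p/2}$. By symmetry of $P$,

$$\langle f^{p-1},Pf\rangle=\frac1C\sum_{x,y}P(x,y)w_xw_y\cosh\Big(\tau\log\frac{w_x}{w_y}\Big)\le a\langle w,Pw\rangle+b\|w\|_2^2 .$$

We have $\langle w,Pw\rangle\le\lambda\|w\|_2^2+(\pi w)^2$ and $(\pi w)^2\le\|f\|_1^p$. Therefore

$$\langle f^{p-1},Pf\rangle\le\rho(s)\|f\|_p^p+a\|f\|_1\|f\|_p^{p-1}.$$

This extends to $f\ge0$ by continuity.

**Step 2.** For any $f$, the function $G=\sum_{t=0}^T\rho_1^{-t}P^t|f|$ satisfies $\rho_1G\le|f|+PG$. Pairing with $G^{p-1}$ gives $(\rho_1-\rho(s))\|G\|_p\le\|f\|_p+a\|G\|_1$. Thus, with $A_1$ independent of $T$,

$$\|P^Tf\|_p\le A_1\big(\rho_1^T\|f\|_p+\|f\|_1\big).$$

**Step 3.** Fix $T$ with $(2A_1+1)\rho_1^T\le\rho^T/2$, and define $m$ by $m^{1-p}=\rho_1^T$. If $\|f\|_p=1$, then $f_1=f1_{|f|>m}$ has $\|f_1\|_1\le\rho_1^T$, so $\|(P^T-J)f_1\|_p\le\rho^T/2$. Also $\|f-f_1\|_2\le m$. Hence $N_t=\|P^t-J\|_{p\to p}$ satisfies

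$$N_{t+T}\le\tfrac12\rho^TN_t+m\lambda^{t+T}.$$

Since $N_t\le2$ and $\lambda\le\rho$, induction gives the claim with $A=2\max(m,\rho^{-T})$. ∎

## C. Proof of the Lower Bound in Sec. 3

**Theorem C.1** (Restate Theorem 3.4). *If $d\lambda<1$ and $C_o\le C^\beta$ with $0\le\beta<\alpha$, then $\mathrm{Acc}=O(C^{-2(1-\beta)/3})$ and $C^{-1}\sum_x\|\mu_x-Q\|_1=o(1)$, uniformly over admissible instances and depths.*

*Proof.* Choose $s\in(3,s_*)$ with $\beta<(s-3)/(s-2)$, and let $p=s/(s-1)$. Choose $\rho>\rho(s)$ with $d^{1/p}\rho<1$. Put

$$\epsilon=C^{\beta-1},\qquad a_0=(\epsilon C^{p-1})^{1/p}.$$

Then $a_0^s=\epsilon^{s-1}C=o(\epsilon)$. Choose $\kappa\to0$ so slowly that $(a_0/\kappa)^s=o(\epsilon)$.

With $A$ from Lemma B.1, fix an integer $\ell$ and then $M\ge1$ such that

$$22d^{\ell/p}(A\rho^\ell+2M^{-1/s})\le\tfrac12,\qquad 6d^\ell(\lambda^\ell+2M^{-1/2})\le\tfrac12.\tag{3}$$

The second inequality uses $d\lambda<1$. Constants $\theta,K_1,K_2$ will be fixed in that order, and $a=K_2a_0$. Constants in $O_\ell(\cdot)$ do not depend on these three. All estimates are uniform in the depth and the instance.

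Consider a channel $(\mu_x)$ from classes to observations, with average $Q$. Put $g(x,y)=\mu_x(y)/Q(y)-1$. Then $g$ is centered in each variable, $|g|\le C$, and its $L^1$ norm in either variable is at most $2$.

Call the channel *good* if it has the following two properties.

- **(G1)** $\|g\|_{L^p(\pi\otimes Q)}\le a$.
- **(G2)** $g=F+S$ with $FS=0$, where $v(x)=\|F(x,\cdot)\|_{L^p(Q)}$ and $u(x)=\|S(x,\cdot)\|_{L^1(Q)}$ satisfy
$$\|v\|_\infty\le\kappa,\qquad\|v\|_s\le2Ma,\qquad\|u\|_2\le K_1\sqrt\epsilon.$$

Let every node reveal its class if it is old, and the symbol "new" otherwise. By Assumption 3.2, the true observations can be simulated from these, so it suffices to treat this case. Write $g^0$ for the one-node channel. It has $u^0(x):=\|g^0(x,\cdot)\|_1\le2\cdot1_{\mathcal L}(x)+2\epsilon$. Hence $\|u^0\|_2\le4\sqrt\epsilon$ and $\|g^0\|_p\le4a_0$, and it is good with $F=0$ when $K_1,K_2\ge4$.

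We show that adding $\ell$ levels preserves goodness. Let $\tau$ be the first $\ell$ generations of the tree. Its size $|\tau|$ has all exponential moments. Each *leaf* $w$, meaning a node at depth $\ell$, emits $Y_w$ through a good channel $g_w=g$. Each other node emits through $g_w=g^0$.

Under $\mathbb E_0$, the tree $\tau$ has its usual law and the $Y_w$ are independent with their marginal laws. Averaging over the classes on $\tau$ only, define

$$h(x)=\mathbb E\Big[\prod_w\big(1+g_w(X_w,Y_w)\big)\,\Big|\,X_{\rm root}=x\Big],\qquad Z=\pi h.$$

The new channel has marginal $Q'=Z\,\mathbb P_0$ and deviation $g'=(h-Z)/Z$. For any $G$,

$$\|G/Z\|_{L^1(Q')}=\mathbb E_0|G|,\qquad\|G/Z\|_{L^p(Q')}=\|G\|_*:=\big(\mathbb E_0|G|^pZ^{1-p}\big)^{1/p}.$$

Since $P\ge\zeta J$, the law of the classes dominates $\zeta^{|\tau|}$ times the independent uniform law. Hence $Z\ge\zeta^{|\tau|}$.

**Step 1: Control the normalization.** Let $\tilde u=\sum_{j=1}^{2\ell}P^j(u+u^0)$, and define a set of leaf observations

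$$\mathcal B=\{y:\Pr[\tilde u(X)>\theta\mid Y=y]>\theta\}.$$

Markov's inequality gives $Q(\mathcal B)\le\theta^{-3}\|\tilde u\|_2^2=O_\ell(\theta^{-3}K_1^2\epsilon)$.

Fix $\tau$ and a leaf $w$, and condition on $X_w=x$. By telescoping, the product of the other factors differs from $1$ in $L^1$ by at most $\min\{2,|\tau|(\kappa+\tilde u(x))\}$. Average over the posterior of $X_w$ given $Y_w=y\notin\mathcal B$. For large $C$ this gives

$$\mathbb E_0\big[\,|Z-1|\ \big|\ \tau,Y_w=y\big]\le4\theta|\tau|.$$

For centered $\varphi\in L^p(Q)$, write $\Sigma\varphi=\sum_{\text{leaves}}\varphi(Y_w)$. By von Bahr–Esseen, the event $Z\ge\frac12$ contributes at most $4d^\ell\|\varphi\|_p^p$ to $\|\Sigma\varphi\|_*^p$. On $Z<\frac12$, use $|\Sigma\varphi|^p\le|\tau|\sum|\varphi(Y_w)|^p$. This event contributes at most

$$8\theta\,\mathbb E\big[|\tau|^3\zeta^{-|\tau|}\big]\|\varphi\|_p^p+O_\ell\big(\|\varphi1_{\mathcal B}\|_p^p\big).$$

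Fix $\theta$ so that the first coefficient is at most $1$. Then

$$\|\Sigma\varphi\|_*\le5d^{\ell/p}\|\varphi\|_p+O_\ell\big(\|\varphi1_{\mathcal B}\|_p\big).\tag{4}$$

**Step 2: Verify (G1).** Expand the product in $h-1$. In terms with at least two factors, substitute $g=F+S$ and regard $g^0$ as an $S$-factor. There are four groups of terms. In this step, norms also average over $x$.

1. The linear leaf terms sum to $\Sigma(P^\ell g)$. We have $P^\ell g=(P^\ell-J)g$ and $\|g1_{\mathcal B}\|_p^p\le2C^{p-1}Q(\mathcal B)$. By Eqs. (3), (4) and Lemma B.1, the $*$-norm is at most $a/2+O(a_0)$.
2. The other linear terms have $*$-norm $O_\ell(a_0)$.
3. Products with at most one $S$-factor have total $*$-norm $O_\ell(\kappa a)$. Indeed, for fixed classes the factors are independent. One is bounded by $|g_w|$, and each of the others has $L^p$ norm at most $\kappa$.
4. Products with at least two $S$-factors have total $L^1$ norm $O_\ell(K_1^2\epsilon)$. Apply Cauchy–Schwarz over the classes to two such factors, and bound the $L^1$ norm of each remaining factor by $2$.

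Now $h-Z=(I-J)(h-1)$. The operator $I-J$ fixes the first group and at most doubles the other bounds. Since $|g'|\le C$, the contribution of the fourth group may be truncated at $C$. Its $L^p$ norm is then $O((C^{p-1}\epsilon)^{1/p})=O(a_0)$. Thus

$$\|g'\|_p\le a/2+O(a_0)+o(a),$$

where the constant in $O(a_0)$ does not depend on $K_2$. A large $K_2$ gives (G1).

**Step 3: Decompose the new channel.** Put

$$m(x)=\mathbb E_Q[F(x,\cdot)1_{\mathcal B^c}],\qquad\tilde F=F1_{\mathcal B^c}-m,\qquad u_1(x)=\|F(x,\cdot)1_{\mathcal B}\|_1.$$

Then $\tilde F(x,\cdot)$ is centered, has $L^p$ norm at most $2v(x)$, and is bounded by $v(x)$ on $\mathcal B$. As $g(x,\cdot)$ is centered, $\|(g-\tilde F)(x,\cdot)\|_1\le2(u+u_1)(x)$. Also $\|u_1\|_2^2\le\kappa\cdot2Q(\mathcal B)=o(\epsilon)$.

Define $h^F$ like $h$, with $\tilde F$ at the leaves and $0$ at the other nodes. Eq. (4) bounds its linear terms, and its higher terms have $*$-norm $O_\ell(\kappa)P^\ell v(x)$. So for each $x$,

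$$\|h^F(x)-1\|_*\le V(x):=11d^{\ell/p}P^\ell v(x).$$

Every factor of $h$ or $h^F$ has $L^1$ norm at most $1+2\kappa$. Telescoping gives

$$\mathbb E_0|h(x)-h^F(x)|\le U(x):=3d^\ell P^\ell(u+u_1)(x)+O_\ell(1)\sum_{j<\ell}P^ju^0(x).$$

We have $g'=(I-J)(h^F-1)/Z+(I-J)(h-h^F)/Z$. At each point, assign all of $g'$ to $F'$ if the first summand is larger in modulus, and to $S'$ otherwise. Then $F'S'=0$, $v'\le2(V+\pi V)$ and $u'\le2(U+\pi U)$.

**Step 4: Verify (G2).** Let $T=\{x:\|g'(x,\cdot)\|_p>Ma\}$. By Step 2, $\pi(T)\le1/M$. Outside $T$, redefine $F'=g'$ and $S'=0$. For $f\ge0$ and $b\in\{2,s\}$,

$$\|1_T(P^\ell f+\pi f)\|_b\le\big(\|P^\ell-J\|_{b\to b}+2M^{-1/b}\big)\|f\|_b.$$

Eq. (3) therefore gives

$$\|v'\|_s\le Ma+\tfrac12\|v\|_s\le2Ma,\qquad\|u'\|_2\le\big(\tfrac12K_1+O_\ell(1)+o(1)\big)\sqrt\epsilon.$$

Finally, wherever $v'(x)>\kappa$, redefine $F'=0$ and $S'=g'$. This adds at most $2(2Ma/\kappa)^{s/2}=o(\sqrt\epsilon)$ to $\|u'\|_2$. A large $K_1$ gives (G2).

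**Step 5: Conclude.** For large $C$, the channel is good at every depth divisible by $\ell$, and shallower observations are functions of deeper ones. Hence $C^{-1}\sum_x\|\mu_x-Q\|_1\le a=o(1)$ at every depth. The new-class accuracy is at most

$$\frac{\mathbb E_Q\max_x(1+g(x,Y))}{C-C_o}\le\frac{1+C^{1/p}a}{C-C_o}=O(\epsilon^{1/p}),$$

and $1/p>2/3$. ∎

## D. Proofs of the Constructions in Sec. 4

Both constructions use constant features.

### D.1. Proof of Theorem 4.1

**Theorem D.1** (Restate Theorem 4.1). *If $d\lambda<1$, $\Delta$ is an integer and $\alpha<\beta<1$, then for all large $C$ some admissible instance has $C_o\le C^\beta$ and $\mathrm{Acc}=\Omega(1)$.*

*Proof.* Write $s=s_*$, $p=s/(s-1)$, $\rho=\rho(s)$ and $L=\log_\Delta C$. Eq. (1) says that $d\rho=d^{1/s}$. Put $B=\lceil5/\beta\rceil$. We choose a small $\delta\le(\beta-\alpha)/4$, then a small $\eta$, and then let $C\to\infty$.

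The symbol $\xi$ denotes positive quantities, independent of $C$, that tend to $0$ with $\eta$. We write $X\lesssim Y$ if $X\le C^\xi Y$ for large $C$. Constants written $c$, $O(1)$ or $\Theta(\cdot)$ may depend on $\eta$. Those in $O(\delta)$ and $O(\eta)$ depend only on $d,\Delta,\zeta$.

**Step 1: The code.** Let $K$ be the largest even integer at most $C^\beta$. Let $H$ be Friedman's graph on a set $V$ of $K$ vertices, and put $M=\lfloor\eta^2C\rfloor$. There are $M$ distinct words in $V^B$ with these properties:

- **(C1)** Each vertex occurs at most $2BM/K$ times.
- **(C2)** For every $G\subseteq V$, at least $M(|G|/K)^B-o(M)$ words lie in $G^B$.
- **(C3)** For all permutations $\sigma_1,\dots,\sigma_B$ of $V$, at most $9K$ ordered pairs of distinct words satisfy $z'_i=\sigma_i(z_i)$ for every $i$.

To see this, draw the words independently and uniformly. Since $K^B\ge M^4$, they are distinct with high probability. Since $M/K$ grows polynomially, Chernoff and union bounds give (C1) and (C2).

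In (C3), each pair meets at most two others, so $9K$ pairs contain $3K$ disjoint ones. For fixed permutations, these exist with probability at most $(M^2K^{-B})^{3K}\le K^{-3BK/2}$. There are at most $K^{BK}$ choices of permutations, which proves (C3).

**Step 2: The instance.** Let $R$ be the largest integer with $K\Delta^R\le\eta^2C$. Divide the classes as follows.

- Each word is one *code class*.
- For $v\in V$ and $1\le h\le R$, the *cusp cell* $(v,h)$ has $\Delta^{R-h}$ classes, said to have height $h$.
- The rest form $K$ equal *base cells* $(v,0)$, with fewer than $K$ classes left over.

Classes outside the cusps have height $0$. The old classes are the $K$ singletons $(v,R)$. Note that $\pi(v,h)=\Theta(\Delta^{-h}/K)$ for $0\le h\le R$.

To *link* a set of classes $\mathcal A$ to a cell $\mathcal A'$ with weight $b$, add $b/|\mathcal A'|$ to $P_1(x,x')$ and $P_1(x',x)$ for all $x\in\mathcal A$, $x'\in\mathcal A'$. Let $\gamma=1-\zeta-\sqrt\eta$. Starting from $P_1=0$, link

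- $(v,0)$ to $(v',0)$ with weight $\gamma/(\Delta+1)$, once for each edge $vv'$ of $H$;
- $(v,h)$ to $(v,h-1)$ with weight $\gamma\Delta/(\Delta+1)$;
- each code class $z$ to each $(z_i,0)$ with weight $\gamma/B$.

Inside a cusp, an upward step then has probability $\gamma/(\Delta+1)$. A step from a base cell into its cusp has probability at least $c$. Put

$$w=\mathbf 1-P_1\mathbf 1,\qquad P_2=\frac{ww^\top}{\sum_xw_x},\qquad P=P_1+P_2.$$

We check admissibility. Base rows of $P_1$ have sums in $[\gamma,\gamma+6\eta^2]$, by (C1). The other rows have sums at most $\gamma$ and form a fraction at most $3\eta^2$ of all rows. Hence $\zeta J\le P_2\le J/\zeta$ entrywise, and $\|P_2-(1-\gamma)J\|_{2\to2}=O(\eta)$.

The base block of $P_1$ is within $\gamma(2\sqrt\Delta+\eta)/(\Delta+1)$ of $\gamma J_0$ in norm. Here $J_0$ projects onto the indicator of the base classes, and $\|J_0-J\|=O(\eta)$. The cusp block is a height shift of norm $\gamma\sqrt\Delta/(\Delta+1)$ plus its transpose. The block joining base classes to the others has norm $O(\eta)$ by the Schur test. For small $\eta$, therefore,

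$$\|P-J\|_{2\to2}\le\frac{\gamma\lambda}{1-\zeta}+O(\eta)\le\lambda.$$

**Step 3: The induction.** Consider a finite-depth rule that outputs a pseudo-label in $V$ or abstains. Let $e_a(x)$ be the probability of output $a$ given root class $x$. By symmetry it is constant on cells. Call height $r$ *decodable* if some rule has both of these properties:

- **(D1)** $\sum_ae_a(x)\le C^{-3}$ whenever $x$ has height below $r-\xi L$.
- **(D2)** $K^{-1}\sum_ve_v(v,r)\gtrsim1$.

Reading the label shows that $R$ is decodable. Steps 4–6 prove that if $r\ge2\delta L$ is decodable, then so is $r'=r-\lfloor\delta L\rfloor$.

**Step 4: Finding pseudo-labels.** Consider a walk that steps forward with probability $\gamma\Delta/(\Delta+1)$, steps back with probability $\gamma/(\Delta+1)$, and otherwise dies. Let $\ell=\lceil1/\eta\rceil$, and let $m_i$ be the probability of a net advance $i$ in $\ell$ steps. Then

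$$\sum_im_i\Delta^{-i/s}=\Big(\frac{\gamma\rho}{1-\zeta}\Big)^\ell,\qquad\sum_im_i\Delta^{-i/2}\le\lambda^\ell.$$

The largest term of the first sum gives $i_0$ with

$$\big((1-\xi)d^{1/s}\big)^\ell\Delta^{i_0/s}\le d^\ell m_{i_0}\le(d\lambda)^\ell\Delta^{i_0/2}.\tag{5}$$

This forces $i_0>0$, and $d^\ell m_{i_0}=\Delta^{\chi i_0}$ with $0<\chi<\frac12$. Put $j=\lceil r/\chi\rceil$ and $k=j-r-r'\ge r-r'$.

From a root in $(v,r')$, follow lines of descent that use $P_1$-transitions along three legs. They go down to $(v,0)$, then out to distance $k$ in the universal cover of $H$, then up a cusp to height $r$. Near the ends of each leg, prescribe $O(1)$ forward steps. Elsewhere prescribe *strides* of $\ell$ steps with net advance $i_0$, starting more than $\ell$ from both ends of the leg.

The total number of steps is $t=\ell j/i_0+O(1)$, and $t\ge j\ge4\delta L$. Raise the first inequality of Eq. (5) to the power $j/i_0$. This shows that $t/L$ is bounded independently of $\eta$, and that

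$$d^t\Delta^j\lesssim\Delta^{sr},\qquad\text{hence}\qquad\frac{d^t\Delta^{k-r}}K\lesssim\frac{\Delta^{(s-3)R}C^\delta}K\lesssim C^{-3\delta}.\tag{6}$$

The last step uses $(s-3)(1-\beta)-\beta=-(s-2)(\beta-\alpha)\le-4\delta$. In particular, $d^t\le C$.

These lines form a branching process whose generations are the strides and the prescribed steps. Its offspring means are bounded below, and its offspring second moments are bounded above. Its expected size $n_i$ grows by the factor $\Delta^{\chi i_0}$ per stride on the first two legs. On the third leg the step probabilities are swapped, so the factor is $\Delta^{(\chi-1)i_0}<1$. The final expected size is $\Theta(\Delta^{\chi j-r})=\Theta(1)$.

The final size thus has second moment $1+O(\sum_i1/n_i)=O(1)$ times its squared mean. So some line completes the route with probability at least $c$.

The first such line ends above a uniform point of the radius-$k$ sphere in the cover. For uniform $v$, its last cell $(a,r)$ therefore has $a$ uniform. Also $a$ lies in the radius-$k$ ball $S_v$ of $H$, and $|S_v|\le3\Delta^k$.

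Call a child of the root a *$v$-witness* if its subtree has a node at depth $t$ from the root with pseudo-label in $S_v$. Let $\nu_v$ be the mean number of $v$-witnesses of a root in $(v,r')$. By (D2),

$$K^{-1}\sum_v\min(1,\nu_v)\gtrsim1.\tag{7}$$

**Step 5: Bounding false witnesses.** Let $u_v=\sum_{a\in S_v}e_a\le1$ and $\Lambda_v=d^tP^tu_v$. By (D1), the average of $\pi u_v$ over $v$ is $\lesssim\Delta^{k-r}/K$. By Markov's inequality, with a larger $\xi$, we can retain only those $v$ with

$$\pi u_v\lesssim\Delta^{k-r}/K$$

while losing at most half of the sum in Eq. (7).

Fix a retained $v$, and let $u$ be $u_v$ restricted to heights at least $r-\xi L$. The rest of $u_v$ adds at most $C^{-2}$ to $\Lambda_v$. Let $T$ be the cusp block of $P_1$. Then

$$P^tu=T^tu+\sum_{i<t}P^{t-1-i}\big(P_2T^iu+\psi_i\big),\qquad\psi_i=(P_1-T)T^iu.$$

Here $P_2T^iu\le\pi u/\zeta$ and $\pi\psi_i\le\pi u$. By Eq. (6),

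$$\Lambda_v\le d^tT^tu+C^{-2\delta}+|\Psi_v|,\qquad\Psi_v=d^t\sum_{i<t}(P^{t-1-i}-J)\psi_i.$$

As functions of the height $h$, we have $T\Delta^{h/2}\le\lambda\Delta^{h/2}$ and $T\Delta^{h/p}\le\rho\Delta^{h/p}$. The first inequality gives $d^tT^tu\le(d\lambda)^t$ at heights at most $r'$, because $u\le\Delta^{(h-r')/2}$.

The function $\psi_i$ is supported on base cells. The second inequality gives

$$\psi_i(a,0)\le T^iu(a,1)\le\rho^i\sum_h\Delta^{(1-h)/p}u(a,h).$$

Moreover $K^{-1}\sum_au(a,h)^s\lesssim\Delta^h\,\pi u$. Since $1/p>1/s$ and only heights $h\ge r-\xi L$ occur, we get $\|\psi_i\|_s\lesssim\rho^i\Delta^{-r/p}(\Delta^k/K)^{1/s}$. Lemma B.1 with rate $\rho+\eta$, together with $(d\rho)^s=d$ and Eq. (6), now yields

$$\|\Psi_v\|_s^s\lesssim d^t\Delta^{k-(s-1)r}/K\lesssim\Delta^{-r'}/K.$$

Thus, for some $\delta_1>0$ independent of $\eta$ and all $0\le h\le r'$,

$$\Lambda_v(a,h)\le C^{-\delta_1}+|\Psi_v(a,h)|,\qquad\sum_a|\Psi_v(a,h)|^s\lesssim\Delta^{h-r'}.\tag{8}$$

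The same argument bounds $d^tP^{t-1}u_v$. At a code class or leftover class, $\Lambda_v$ is at most the maximum of that function over base cells plus $d^t\pi u_v/\zeta$.

**Step 6: The next decoder.** Let $\xi_0$ be a common value of $\xi$ for the bounds above, and put $D=\lceil10s/\sqrt{\xi_0}\rceil$. A retained $v$ *fires* if the root has at least $D$ $v$-witnesses. Output a uniformly chosen firing vertex, and abstain if there is none.

At every class of height below $r'-\sqrt{\xi_0}L$, Step 5 gives $\Lambda_v\le C^{-\sqrt{\xi_0}/(2s)}$. By Eq. (2), each $v$ fires there with probability at most $C^{-5}$. This proves (D1) for $r'$.

Now place the root in $(a,r')$ with $a$ uniform, and let $N$ count the firing vertices. Eqs. (2) and (8) give

$$\mathbb EN\le K^{-1}\sum_{v\text{ retained}}\ \sum_a\min\{1,\Lambda_v(a,r')\}^D\lesssim1.$$

Eq. (7) and Jensen's inequality give $\Pr[a\text{ fires}]\ge cC^{-D\xi_0}\gtrsim1$. By Cauchy–Schwarz, the output is $a$ with probability at least $\Pr[a\text{ fires}]^2/\mathbb EN\gtrsim1$. This proves (D2).

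At most $2/\delta$ rounds are needed, so the losses $\xi$ still tend to $0$ with $\eta$. We obtain a decodable height $r\le2\delta L$.

**Step 7: Short lists for base cells.** The function $\bar e(v)=e_v(v,r)$ has mean at least $C^{-\delta}$. The walk on $H$ has nontrivial spectral radius at most $0.95$. So for some $t_2=O(\delta)L$, the $t_2$-step average of $\bar e$ is at least $C^{-\delta}/2$ at all but $o(K)$ vertices. Call these vertices *typical*.

From a typical base cell, follow first children for $t_2$ steps in $H$ and $r$ steps up a cusp. This succeeds and ends at a correct pseudo-label with probability at least $C^{-O(\delta)}$.

Transitions along edges of $H$ form a Poisson$(d\gamma)$ branching process, with $d\gamma>1$. By the second moment method, it has at least $(d\gamma)^{t_1}/2$ nodes at depth $t_1$ with probability at least $c$. From a uniform starting vertex, each of these nodes has a uniform vertex, given the shape of the process. With probability $1-o(1)$, at least half of them are then typical. For a suitable $t_1=O(\delta)L$, one of their independent attempts succeeds with probability at least $c$.

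Put $t_*=t_1+t_2+r$. A node's *list* consists of all vertices within $H$-distance $t_*$ of a pseudo-label found $t_*$ generations below it. Let $\phi(v,a)$ be the probability that $a$ is in the list of a node in $(v,0)$. We have shown that $K^{-1}\sum_v\phi(v,v)\ge c$. Each row sum of $\phi$ is at most $\Gamma=3(d\Delta)^{t_*}=C^{O(\delta)}$.

Delete from all lists the $o(K)$ vertices whose column sum exceeds $\Gamma\log C$. The diagonal bound persists, and (C2) gives

$$\sum_z\prod_i\phi(z_i,z_i)\ge cM.$$

The matrix $\phi/(\Gamma\log C)$ is now doubly substochastic, so it is dominated by a convex combination of permutation matrices. For small $\delta$, (C3) gives

$$\sum_{z\ne z'}\prod_i\phi(z_i,z_i')\le9K(\Gamma\log C)^B=o(M).$$

**Step 8: Exact classes.** If the root has exactly $B$ children, output the word whose $i$-th letter is in the list of child $i$ for every $i$, provided it is unique.

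A root of class $z$ has exactly $B$ children, lying in $(z_1,0),\dots,(z_B,0)$ in order, with probability at least $c$. Their lists are independent, so the output is then correct with probability at least

$$\prod_i\phi(z_i,z_i)-\sum_{z'\ne z}\prod_i\phi(z_i,z'_i).$$

Summing over $z$ gives $\mathrm{Acc}\ge cM/C=\Omega(1)$. ∎

### D.2. Proof of Theorem 4.2

**Theorem D.2** (Restate Theorem 4.2). *If $d\lambda>1$, then for all large $C$ some admissible instance has $C_o=1$ and $\mathrm{Acc}=\Omega(1)$.*

*Proof.* Place the classes $0,\dots,C-1$ on a path, with class $0$ old. Let $T$ move to each neighbor with probability $\eta$ and otherwise stay put. Then $P=\lambda T+(1-\lambda)J$ satisfies Assumption 3.1. Take $\eta$ small enough that $\mu=d\lambda(1-2\eta)\ge(1+d\lambda)/2$. Constants in $O(\cdot)$ do not depend on $\eta$.

We construct tests $E_a$ whose passing probabilities satisfy

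$$e_a(a)\ge c_0,\qquad\sum_{x\ne a}e_a(x)\le\eta^2,\tag{9}$$

where $c_0\le\omega$ is fixed in Step 2. The test $E_0$ asks whether the root is labeled, and $E_{-1}$ always fails. Suppose Eq. (9) holds for $0,\dots,a$.

**Step 1: A rare but precise test.** Choose $m=O(\log(1/\eta))$ with $(1-\lambda c_0/2)^m\le\eta^2$. The test $F$ requires exactly $m+1$ children, of which the first passes $E_a$ and none of the others passes $E_a$ or $E_{a-1}$. Its passing probability is

$$f=b\,(Pe_a)(1-P\bar e)^m,$$

where $b=\Pr[\mathrm{Poisson}(d)=m+1]$ and $\bar e$ is the passing probability of $E_a\cup E_{a-1}$.

For small $\eta$ and large $C$, Eq. (9) gives $f(a+1)\ge b\lambda c_0\eta/2$. At $a$ and $a-1$, we have $f\le b\eta^2$. Elsewhere, $f\le bT(e_a1_{\ne a})+2/C$. Hence, for some $f_1\ge0$,

$$f\le f(a+1)(1_{a+1}+f_1)+2/C,\qquad\sum_xf_1(x)=O(\eta).\tag{10}$$

**Step 2: Amplification.** Let $t$ be the least integer with $\mu^tf(a+1)\ge1$, so that $t=O(\log^2(1/\eta))$. The test $E_{a+1}$ requires at least three children that each have a descendant passing $F$ exactly $t$ generations below them.

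Below a class-$(a+1)$ node, class-preserving edges contain a Poisson$(\mu)$ branching process. The number $N$ of its depth-$t$ nodes that pass $F$ satisfies

$$\mathbb EN\ge1,\qquad\mathbb EN^2\le\mathbb EN+\tfrac{\mu}{\mu-1}(\mathbb EN)^2.$$

So $\Pr[N>0]\ge c_1$, where $c_1$ depends only on $d\lambda$. The first part of Eq. (9) follows with $c_0=\min\{\omega,\Pr[\mathrm{Poisson}(c_1)\ge3]\}$.

For the second part, use $P^{t+1}\le\lambda^{t+1}T^{t+1}+J$ and $(d\lambda)^{t+1}f(a+1)=O(1)$. By Eq. (10),

$$d^{t+1}P^{t+1}f\le f_2+O_\eta(1/C),\qquad f_2\ge0,\quad\sum_{x\ne a+1}f_2(x)=O(\eta t).$$

Eq. (2) now gives, for small $\eta$ and then large $C$,

$$\sum_{x\ne a+1}e_{a+1}(x)=O\big((\eta t)^3\big)+O_\eta(C^{-2})\le\eta^2.$$

These bounds do not depend on $a$, so the induction reaches every class.

**Step 3: The classifier.** Output $a$ when $E_a$ is the only test passed. By Eq. (9), the new-class accuracy is at least $c_0-2\eta^2\ge c_0/2$. ∎
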